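\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,enumitem,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\gO}{\gamma_{\mathcal O}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\idot}[2]{\langle #1,#2\rangle}
\newcommand{\wt}[1]{\langle #1\rangle}
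\DeclareMathOperator{\dist}{dist}

\title{How Small Can the Middle Basis Be?\\ Sharp Limits for Fast Function to Function Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Triple-Basis Estimator (3BE) of Oliva et al.\ regresses functions on functions through a middle basis of $D$ random cosines. We determine how small the risk can be for a given $D$. We work in the model of the 3BE, with the trigonometric basis and Gaussian noise: each output coefficient is an $\ell_1$ mixture of RBF kernels, and the inputs and kernel centers lie in a Sobolev ellipsoid of smoothness $\gamma$. Risk is measured in the worst case over mappings and input distributions, and sample sizes are unrestricted. Over all middle bases chosen without the responses, the least risk is
\[
D^{-(4\gamma+1)}\exp\Big((8\gamma+2+o(1))\,(\rho\log D)^{2\gamma/(4\gamma+1)}\Big)
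\]
for an explicit constant $\rho$. The random cosines of the 3BE reach $D^{-(2\gamma+1)+o(1)}$. No preset bandwidth and no way of fitting their weights improves this exponent, as long as the number of input coefficients is at most the number of observed points per function. A small modification of the cosines, which uses the value of $\gamma$, attains the optimal exponent $4\gamma+1$. Lastly, approximating the kernel uniformly to accuracy $\eps$ on the ellipsoid takes $\Theta(\eps^{-1/(2\gamma)})$ features, with no logarithmic factor.
\end{abstract}

\section{Introduction}
Curves, images and simulated fields are now collected in very large numbers, and one often wants to predict one such object from another. This is function to function regression (FFR): one learns a mapping $q=f(p)$ from $N$ pairs of functions, each seen through $n$ noisy evaluations. A smoother that compares a query with all $N$ training inputs soon becomes too slow. Oliva, Neiswanger, P\'oczos, Xing and Schneider \cite{ffr} avoid this with the Triple-Basis Estimator (3BE). It expands the input in one basis, passes the coefficients through a middle basis of $D$ random cosines, and maps the result linearly to coefficients in an output basis.

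The 3BE is fast when $D$ is small, so one would like to know how much accuracy $D$ features can provide. The guarantee in \cite{ffr} takes $D\asymp n\log n$ and bounds the risk by
\begin{equation}\label{eq:old}
O\Big(\big(n^{-\gamma/(2\gamma+1)}+n\log(n)\log(N)/N\big)^{2\gO/(2\gO+1)}\Big),
\end{equation}
where $\gamma$ and $\gO$ measure the smoothness of inputs and outputs. As a function of $D$ this is slower than $D^{-1/2}$, however smooth the functions are. There are two possible sources of loss, the analysis and the basis itself. We show that both lose a polynomial factor, and we find the limit in each case.

Our approach rests on a particular property of the model in \cite{ffr}. The mapping is built from kernels whose \emph{centers} belong to the same smoothness class as the inputs. An error at high frequency can therefore be damped twice, once by the input and once by the center. Random cosines treat all input coefficients alike, and so they benefit only once. This is the difference between the exponents $4\gamma+1$ and $2\gamma+1$ below.

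\paragraph*{Our Contribution}
We prove the following for the trigonometric basis and Gaussian noise, in the worst case over mappings and input distributions.
\begin{enumerate}[itemsep=0pt]
\item With unrestricted sample sizes, the best middle basis chosen without the responses has risk $D^{-(4\gamma+1)}$ times a factor that outgrows every power of $\log D$. We find the logarithm of that factor with its sharp constant (Theorem \ref{thm:main}).
\item Every isotropic random basis on at most $n$ input coefficients, including that of the 3BE, has risk at least $cD^{-(2\gamma+1)}$, however it is trained (Theorem \ref{thm:iso}).
\item Ridge regression on the original cosines attains the exponent $2\gamma+1$, and on smoothed cosines it attains $4\gamma+1$. With either, any $D\ge n^{1/4+\eta}$, $\eta>0$, gives a better bound than \eqref{eq:old} (Theorem \ref{thm:upper}).
\item Uniform approximation of the kernel to accuracy $\eps$ takes $\Theta(\eps^{-1/(2\gamma)})$ features (Theorem \ref{thm:rank}).
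\end{enumerate}

\section{Related Work}
The bound \eqref{eq:old} derives from \cite{drr}, where Random Kitchen Sinks (RKS) \cite{rr} approximate the kernel uniformly to accuracy $\eps$ with about $\eps^{-2-1/\gamma}\log(1/\eps)$ features. Later work gives sufficient numbers of random features for scalar \cite{rudi}, function-valued \cite{ln,nm} and distribution \cite{wld} regression. For RKHS targets, the approximation term in \cite{ln} has the Monte Carlo order $D^{-1}$. Bach \cite{bach} obtains faster rates, and lower bounds for an RKHS ball, in terms of kernel eigenvalues; his sampling law is adapted to the input distribution. See \cite{my} for fast rates on finite dimensional domains. Our mappings form a much smaller set than an RKHS ball, so these lower bounds do not apply to them. The bases in our upper bounds do not depend on the input distribution.

The closest precedent for Theorem \ref{thm:iso} is \cite{dlm}. There the approximation rate of random features stops improving once the target lies in the RKHS. This is shown under a concentration assumption which, as the authors note, many nonlinear features violate. We treat actual cosines of noisy functional inputs, with arbitrary weights. Our proof combines invariance with a dimension count, an idea familiar from \cite{ng,gmmm,kms}. Spectra of nonlinear kernels and features under power-law Gaussian inputs are studied in \cite{wl,pxz}, and minimax sample sizes for holomorphic operators in \cite{hwz}. We know of no earlier determination of the optimal number of features in the model of \cite{ffr}.

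Taylor features for the RBF kernel appear in \cite{cks} and are combined with sketching in \cite{ahle}. Bounds on the rank needed for uniform approximation are given in \cite{alsv,wlid,ap,bud}; they depend on a finite dimension or a finite number of points. We also borrow three devices. Treating a leading part exactly and randomizing the remainder is a classical form of variance reduction, used for example in \cite{hutch}. Repeated Monte Carlo correction of coefficients is used in \cite{krieg}. Rescaling the two kernel arguments in opposite ways is used in \cite{favor}.

\section{Model}
We recall the model of \cite{ffr}. Inputs $p_0,\dots,p_N:[0,1]^l\to\R$ are drawn independently from a distribution $\Phi$ on a class $\calI$, and $q_i=f(p_i):[0,1]^{l'}\to\R$. The observation $P_i$ consists of $n$ independent uniform points $u_{im}$ and the noisy values $p_i(u_{im})+\epsilon_{im}$. The observation $Q_i$ of $q_i$ is formed in the same way, with independent points and noise. From $\{(P_i,Q_i)\}_{i=1}^N$ and $P_0$ one predicts $q_0$.

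\subsection{Basis Functions and Projections}
Let $\varphi_0=1$, $\varphi_i(u)=\sqrt2\cos(2\pi iu)$ and $\varphi_{-i}(u)=\sqrt2\sin(2\pi iu)$ for $i\ge1$. Let $\varphi_\alpha$ be their tensor products, and $a_\alpha(p)=\idot{p}{\varphi_\alpha}$. For positive $A,\nu_i,\gamma_i$, the input class is
\[
\calI=\Big\{p:\sum_{\alpha\in\Z^l}\kappa_\alpha^2a_\alpha(p)^2<A,\ \norm{p}_\infty\le A\Big\},\qquad
\kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\gamma_i}.
\]
Its smoothness is $\gamma=(\sum_i\gamma_i^{-1})^{-1}$. List the input basis as $\phi_1\equiv1,\phi_2,\dots$ so that the weights $\kappa_1=0,\kappa_2,\dots$ are nondecreasing. Fix a bandwidth $\sigma>0$, let $v$ be the volume of $\{\alpha\in\R^l:\kappa_\alpha\le1\}$, and put
\[
\rho=v\,(A/\sigma^2)^{1/(2\gamma)}.
\]
Roughly, $\rho$ counts the axes of the ellipsoid that are longer than $\sigma$. Rescaling $\alpha_i$ by $t^{1/\gamma_i}$ shows that $\#\{\alpha\in\Z^l:\kappa_\alpha\le t\}\sim vt^{1/\gamma}$. Hence
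\begin{equation}\label{eq:weyl}
\sigma^2\kappa_j^2/A\sim(j/\rho)^{2\gamma}\qquad(j\to\infty).
\end{equation}
We identify $p$ with the sequence $x=(\idot{p}{\phi_j}/\sigma)_{j\ge1}$, and write $\calX\subset\ell_2$ for the image of $\calI$. The first $s$ coordinates of the $i$th input are estimated by
\[
\tx_i=\Big(\frac1{\sigma n}\sum_{m=1}^n\big(p_i(u_{im})+\epsilon_{im}\big)\phi_j(u_{im})\Big)_{j\le s}\in\R^s.
\]
The estimate $a_\alpha(Q_i)$ of $a_\alpha(q_i)$ is the analogous average, without the factor $1/\sigma$.

\subsection{Function to Function Mapping}
Write $|\cdot|$ for the Euclidean norm. In the coordinates above, the RBF kernel of bandwidth $\sigma$ is $K(x,y)=e^{-|x-y|^2/2}$. The class $\calF_\sigma$ consists of the mappings
\[
f=\sum_{\alpha\in\Z^{l'}}f_\alpha\varphi_\alpha,\qquad
f_\alpha(x)=\sum_{i=1}^\infty\theta_{\alpha i}K(x,y_{\alpha i}),\qquad
y_{\alpha i}\in\calX,\quad\sum_i|\theta_{\alpha i}|\le B_\alpha .
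\]

\section{Triple-Basis Estimators}
A \emph{triple-basis estimator of width $D$} predicts
\[
\hat q_0=\sum_\alpha\big(\hat\psi_\alpha^Tz(P_0)\big)\varphi_\alpha .
\]
The \emph{middle basis} $z$ is any measurable map from observations to $\R^D$. It may depend on the model parameters, on $P_1,\dots,P_N$ and on independent randomness, but not on the responses. The weights $\hat\psi_\alpha$ may also depend on the responses, in any way. The \emph{ridge weights} minimize
\[
\sum_{i=1}^N\big(a_\alpha(Q_i)-\psi^Tz(P_i)\big)^2+\lambda|\psi|^2
\]
for the $r$ output indices of smallest Sobolev weight, and vanish for the others.

The 3BE uses the RKS basis $z(P_i)=z_{\rm rks}(\tx_i)$, where
\begin{equation}\label{eq:rks}
z_{\rm rks}(x)=\sqrt{2/D}\,\big(\cos(\omega_i^Tx+b_i)\big)_{i\le D},\qquad
\omega_i\sim\calN(0,I_s),\quad b_i\sim{\rm Unif}[0,2\pi],
\end{equation}
all independent. More generally, call an estimator \emph{isotropic} if its basis is a random function $z$ of $\tx_i\in\R^s$ with $s\le n$, drawn independently of the data, such that $z\circ T$ has the law of $z$ for every Euclidean isometry $T$ of $\R^s$. This covers \eqref{eq:rks} with any preset bandwidths, which may differ between features. It also covers random cosines for other radial kernels, and those with orthogonal random frequencies.

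\paragraph{Smooth Kitchen Sinks}
Let $S={\rm diag}(j^{-\gamma})_{j\le s}$. We propose replacing \eqref{eq:rks} by
\begin{equation}\label{eq:smooth}
z_{\rm sm}(x)=e^{-(|x|^2-|Sx|^2)/2}\,z_{\rm rks}(Sx).
\end{equation}
The frequencies $S\omega_i$ now decay along the input basis, and all features share one Gaussian envelope.

\subsection{Evaluation Computational Complexity}
The 3BE makes a prediction in $O(sn+Ds+rD)$ operations and stores $O(Ds+rD)$ numbers \cite{ffr}. The change \eqref{eq:smooth} adds only $O(s)$ operations, so the two bases cost the same at equal width.

\section{Theory}
We now state the results. All proofs are in the appendix.

\subsection{Assumptions}
The following hold throughout.
\begin{enumerate}[label=\textbf{A.\arabic*},itemsep=0pt]
\item \emph{Inputs.} The basis is trigonometric, and $\Phi$ is any distribution on $\calI$.
\item \emph{Mapping.} $f\in\calF_\sigma$. The $B_\alpha$ are fixed, finite and not all zero. They satisfy $\sum_\alpha B_\alpha^2(\kappa^{\mathcal O}_\alpha)^2<\infty$ for output weights $\kappa_\alpha^{\mathcal O}$ of the same form as $\kappa_\alpha$, with smoothness $\gO$.
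\item \emph{Observations.} The noise variables are independent $\calN(0,\varsigma^2)$ with $\varsigma>0$.
\end{enumerate}
The model of \cite{ffr} also permits other bases and other noise laws. The \emph{risk} of an estimator is $\sup_{f,\Phi}\E\norm{q_0-\hat q_0}_2^2$, where the expectation includes the draw of $z$. Positive constants $c,C$ may depend on the model parameters and on a fixed $\eta>0$, but not on $N,n,s,r,D$.

\subsection{Risk Lowerbounds}
Let $\calR^*(D)$ be the infimum of the risk over all $N$, all $n$ and all triple-basis estimators of width $D$.

\begin{theorem}\label{thm:main}
As $D\to\infty$,
\[
\log\calR^*(D)=-(4\gamma+1)\Big[\log D-(2+o(1))\,(\rho\log D)^{2\gamma/(4\gamma+1)}\Big].
\]
The lower bound holds even if $\Phi$ is known.
\end{theorem}

The second term is the price of nonlinearity. For the linear kernel $\idot xy$, keeping $D/2$ coordinates and randomly projecting the rest would give mean squared error $O(D^{-(4\gamma+1)})$. The basis of the 3BE falls short of this limit by a polynomial factor, for every $\gamma>0$.

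\begin{theorem}\label{thm:iso}
For all $N,n,D$, every isotropic estimator of width $D$ has risk at least $cD^{-(2\gamma+1)}$.
\end{theorem}

Cross-validating among $G$ preset bandwidths is a special case of width $GD$, so a grid of size $D^{o(1)}$ does not change the exponent. When the input coefficients are observed exactly, the bound also holds for Nystr\"om, kernel PCA and leverage score features of radial kernels (Remark \ref{rem:nys}). A basis learned from the responses escapes both theorems, but the exponent $4\gamma+1$ still limits it in terms of storage.

\begin{proposition}\label{prop:bits}
Suppose training selects one of $2^b$ prediction rules, $b\ge1$, from a possibly random list that does not depend on the responses. Then the risk is at least $cb^{-(4\gamma+1)}$.
\end{proposition}

\subsection{Risk Upperbound}
\begin{theorem}\label{thm:upper}
Fix $\eta>0$. Let $n\ge3$, $s=\lfloor(n/\log n)^{1/(2\gamma+1)}\rfloor$ and $r=\lceil n^{1/(2\gO+1)}\rceil$, and use ridge weights with $\lambda=2$. For all $N$ and $D$ the risk is at most
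\[
C\Big(D^{-\chi+\eta}+\frac1N+\Big(\frac{\log n}n\Big)^{2\gamma/(2\gamma+1)}+n^{-2\gO/(2\gO+1)}\Big),
\]
where $\chi=2\gamma+1$ for the basis \eqref{eq:rks} and $\chi=4\gamma+1$ for the basis \eqref{eq:smooth}.
\end{theorem}

By Theorems \ref{thm:main} and \ref{thm:iso}, neither value of $\chi$ can be raised. For \eqref{eq:rks}, the first term can be dropped once $D\ge n^a$ with $a>2\gamma/(2\gamma+1)^2$, a threshold that never exceeds $1/4$. For \eqref{eq:smooth} the threshold is $2\gamma/((2\gamma+1)(4\gamma+1))$. At $\gamma=1$, the $n\log n$ features of \cite{ffr} thus become about $n^{2/9}$ and $n^{2/15}$. We do not claim that the terms in $n$ are optimal.

\subsection{Uniform Approximation}
Let $D(\eps)$ be the least $D$ for which there are maps $z,\psi:\calX\to\R^D$ with $|K(x,y)-\psi(y)^Tz(x)|\le\eps$ for all $x,y\in\calX$.

\begin{theorem}\label{thm:rank}
$D(\eps)\asymp\eps^{-1/(2\gamma)}$ as $\eps\to0$. The upper bound holds with $\psi=z$.
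\end{theorem}

So the extra factor in Theorem \ref{thm:main} has no counterpart in the uniform norm.

\section{Conclusion}
For the trigonometric basis and Gaussian noise, we found how the worst-case risk of triple-basis regression depends on the size of the middle basis. The RKS basis has exponent $2\gamma+1$, far better than its original guarantee. The best exponent for a basis chosen without the responses is $4\gamma+1$, and smoothed cosines attain it at the same cost per feature. Our upper bounds use the smoothness as known, and our hard input distributions depend on $D$. We have not determined the second-order term for either cosine basis.

\begin{thebibliography}{99}\small
\bibitem{ahle} T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
\bibitem{alsv} N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.
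\bibitem{ap} J. Altschuler, P. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755.
\bibitem{bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
\bibitem{bud} S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.
\bibitem{cks} A. Cotter, J. Keshet, N. Srebro. Explicit approximations of the Gaussian kernel. Preprint, 2011.
\bibitem{dlm} L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{gmmm} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
\bibitem{hwz} L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
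\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kms} P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\bibitem{krieg} D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. Constr. Approx., 2019.
\bibitem{ln} S. Lanthaler, N. Nelsen. Error bounds for learning with vector-valued random features. NeurIPS, 2023.
\bibitem{favor} V. Likhosherstov, K. Choromanski, A. Dubey, F. Liu, T. Sarl\'os, A. Weller. Dense-exponential random features: sharp positive estimators of the Gaussian kernel. NeurIPS, 2023.
\bibitem{hutch} R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
\bibitem{my} P. Ming, H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
\bibitem{ng} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
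\bibitem{nm} M. Nguyen, N. M\"ucke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971.
\bibitem{drr} J. Oliva, W. Neiswanger, B. P\'oczos, J. Schneider, E. Xing. Fast distribution to real regression. AISTATS, 2014.
\bibitem{ffr} J. Oliva, W. Neiswanger, B. P\'oczos, E. Xing, J. Schneider. Fast function to function regression. arXiv:1410.7414.
\bibitem{pxz} E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.
\bibitem{rr} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{rudi} A. Rudi, L. Rosasco. Generalization properties of learning with random features. NIPS, 2017.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wlid} R. Wang, Y. Li, E. Darve. On the numerical rank of radial basis function kernels in high dimension. arXiv:1706.07883.
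\bibitem{wld} Y. Wang, X. Liu, Y. Ding. Scalable and adaptive distribution regression via random features. arXiv:2610.24892.
\bibitem{wl} A. Wortsman, B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection*{Preliminaries}
\paragraph{Taylor features.}
For a finitely supported multi-index $\mu$ let
\[
|\mu|=\sum_j\mu_j,\qquad \wt\mu=\prod_j(2j)^{\mu_j},\qquad F_\mu(x)=x^\mu/\sqrt{\mu!}.
\]
Then $K(x,y)=e^{-(|x|^2+|y|^2)/2}\sum_\mu F_\mu(x)F_\mu(y)$. For $\eta,T>0$, Rankin's trick gives
\begin{equation}\label{eq:count}
\#\{\mu:\wt\mu\le T\}\le\sum_\mu(T/\wt\mu)^{1+\eta}=T^{1+\eta}\prod_j\big(1-(2j)^{-1-\eta}\big)^{-1}=CT^{1+\eta}.
\end{equation}
For $a>0$ let $|x|_a=|\bar x|$, where $\bar x_j=(2j)^ax_j$. Since $F_\mu(x)=\wt\mu^{-a}F_\mu(\bar x)$, the multinomial theorem gives
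\begin{equation}\label{eq:tail}
\sum_{|\mu|=m,\ \wt\mu>T}F_\mu(x)^2\le T^{-2a}\,|x|_a^{2m}/m!\,.
\end{equation}
By \eqref{eq:weyl} and $|x_1|\le A/\sigma$, the norm $|\cdot|_\gamma$ is bounded on $\calX$. In particular $|y-y^{(s)}|\le Cs^{-\gamma}$ for $y\in\calX$, where $y^{(s)}$ is the truncation to the first $s$ coordinates.

\paragraph{Hard instances.}
In every lower bound, one coefficient $f_\alpha$ with $B_\alpha>0$ is a small fixed multiple of a kernel mixture of $\ell_1$ norm at most one, and the other coefficients vanish. Such outputs also obey the sup-norm bound imposed in \cite{ffr}. We drop the multiple and treat the problem as scalar. As $\calX=-\calX$, we may use
\begin{equation}\label{eq:odd}
f_y(x)=\tfrac12\big(K(x,y)-K(x,-y)\big)=e^{-(|x|^2+|y|^2)/2}\sinh\idot xy,\qquad y\in\calX .
\end{equation}

\begin{lemma}\label{lem:sup}
Let $p=\sigma\sum_{j\le J}m_j\xi_j\phi_j$, where the $\xi_j$ are independent uniform signs or standard Gaussians. Then $\PP(\norm p_\infty>A)\le CJ^l\exp(-c/|m|^2)$.
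\end{lemma}
\begin{proof}
Since $\kappa_\alpha$ increases strictly in each $|\alpha_i|$, the trigonometric polynomial $p$ has degree at most $J$ in each variable. Bernstein's inequality $\norm{\partial_ip}_\infty\le2\pi J\norm p_\infty$ shows that $\norm p_\infty$ is at most twice the maximum of $|p|$ on a grid of $CJ^l$ points. Each value of $p$ is sub-Gaussian with variance proxy $2^l\sigma^2|m|^2$. Take a union bound.
\end{proof}

Let $e_j$ be the coordinate vectors. Fix $c_0>0$ small enough that $te_j\in\calX$ for $|t|\le c_0j^{-\gamma}$, and that $t_d\xi$ meets the ellipsoid constraint whenever $\xi\in\R^d$ and $|\xi|^2\le2d$, where
\[
t_d=c_0d^{-\gamma-1/2}.
\]
For a sign vector or standard Gaussian $\xi\in\R^d$, Lemma \ref{lem:sup} and the $\chi^2$ tail bound give
\begin{equation}\label{eq:good}
\PP(t_d\xi\notin\calX)\le e^{-cd}+Cd^le^{-cd^{2\gamma}}.
\end{equation}

\paragraph{Training.}
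The next lemma turns a kernel approximation into a risk bound.

\begin{lemma}\label{lem:ridge}
Let $z:\R^s\to\R^D$ and $\psi(y)\in\R^D$, $y\in\calX$, be random and jointly independent of the data and the query. Suppose that $|z|^2\le\lambda$ everywhere, that $\E|\psi(y)|^2\le M$, and that for some set $\calE\subset\R^s$
\[
\E\big(K(x,y^{(s)})-\psi(y)^Tz(x)\big)^2\le\Delta\qquad(x\in\calE,\ y\in\calX).
\]
Let $\varpi=\sup_{p\in\calI}\PP(\tx_0\notin\calE\mid p_0=p)$. Then the ridge weights have risk at most
\[
C\big(\Delta+(1+\lambda M)(\varpi+1/N)+s^{-2\gamma}+r^{-2\gO}+(s+r)/n\big).
\]
\end{lemma}
\begin{proof}
Fix a retained index $\alpha$. Put $z_i=z(\tx_i)$ and $Y_i=a_\alpha(Q_i)$, where $Q_0$ is a fresh observation of $q_0$. Given everything else, $Y_0$ has mean $f_\alpha(x_0)$ and variance at most $C/n$, because $\norm{q_0}_2^2\le\sum_\alpha B_\alpha^2<\infty$.

Consider the ridge fit to all $N+1$ pairs. Its leverages satisfy $h_i\le|z_i|^2/(|z_i|^2+\lambda)\le1/2$. The $i$th leave-one-out residual is the fitted residual divided by $1-h_i$. By exchangeability and the optimality of the fit, for any comparison vector $\psi$ independent of the data and the query,
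\[
\E\big(f_\alpha(x_0)-\hat\psi_\alpha^Tz_0\big)^2\le\E\big(Y_0-\hat\psi_\alpha^Tz_0\big)^2
\le4\,\E\big(f_\alpha(x_0)-\psi^Tz_0\big)^2+\frac Cn+\frac{4\lambda\E|\psi|^2}{N+1}.
\]
Take $\psi=\sum_i\theta_{\alpha i}\psi(y_{\alpha i})$, so that $\E|\psi|^2\le B_\alpha^2M$. The kernel is $1$-Lipschitz in each argument, and $\E|x_0-\tx_0|^2\le C(s^{-2\gamma}+s/n)$. Splitting according to whether $\tx_0\in\calE$, we get for every $y\in\calX$
\[
\E\big(K(x_0,y)-\psi(y)^Tz_0\big)^2\le C\big(s^{-2\gamma}+s/n+\Delta+(1+\lambda M)\varpi\big).
\]
By Minkowski's inequality, $\E(f_\alpha(x_0)-\psi^Tz_0)^2$ is at most $B_\alpha^2$ times this bound. Sum over the $r$ retained indices. The others contribute at most $Cr^{-2\gO}$ by A.2.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
Fix $\eta\in(0,1)$, let $D$ be large, and put
\[
L=\log D,\qquad\beta=\frac1{2\gamma},\qquad k=\big\lceil(\rho L)^{1/(2+\beta)}\big\rceil,\qquad\delta=\frac kL .
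\]
Here $1/(2+\beta)=2\gamma/(4\gamma+1)<1/2$, so $k^2=o(L)$ and $\log L=o(k)$. We bound $\log\calR^*(D)$ on both sides by $-(4\gamma+1)L+(8\gamma+2)k+O(\eta k)+o(k)$, where the constant in $O(\eta k)$ depends only on $\gamma$. Letting $\eta\to0$ then proves the theorem.

\paragraph{Lower bound.}
Let $J_0=L^{1/\gamma}$ and
\[
m_j^2=e^{-\eta}\rho^{2\gamma}\delta\,j^{-(2\gamma+1+\delta)}\quad\text{for }J_0\le j\le D,
\]
with $m_j=0$ otherwise. For signs $\xi=(\xi_j)_{J_0\le j\le D}$ put $x_\xi=(m_j\xi_j)_j$. By \eqref{eq:weyl} and $\sum_{j\ge2}j^{-1-\delta}\le1/\delta$, we have $\sum_j\sigma^2\kappa_j^2m_j^2/A\le e^{-\eta}+o(1)<1$. Also $|m|^2\le CL^{-2}$. By Lemma \ref{lem:sup}, the set $\calG=\{\xi:x_\xi\in\calX\}$ satisfies $\PP(\calG^c)\le e^{-cL^2}$ under the uniform measure. Let $\Phi$ be uniform on $\{x_\xi:\xi\in\calG\}$, and draw the target $K(\cdot,x_{\xi'})$ with $\xi'$ uniform on $\calG$.

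Condition on $z$, which is independent of $\xi'$. The vectors $\psi$ for which $\psi^Tz(P_0)$ is square integrable form a subspace, and all others incur infinite loss. The corresponding functions $\xi\mapsto\E[\psi^Tz(P_0)\mid x_0=x_\xi]$ form a space $W$ of dimension at most $D$. Extend them by zero outside $\calG$. By Jensen's inequality, the expected loss is at least the squared $L_2(\Phi)$ distance from the target to $W$.

On the full cube,
\[
K(x_\xi,x_{\xi'})=\prod_je^{-m_j^2}\big(\cosh m_j^2+\xi_j\xi_j'\sinh m_j^2\big).
\]
So the Walsh function $\prod_{j\in I}\xi_j$ is an eigenfunction of this kernel, with eigenvalue at least $e^{-|m|^2}\prod_{j\in I}m_j^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. By the Eckart--Young theorem, any kernel of rank at most $D$ is at mean squared distance at least $\sum_{i>D}\lambda_i^2$ from $K$. Since $0\le K\le1$, the pairs outside $\calG\times\calG$, where we approximate by zero, contribute at most $2\PP(\calG^c)$. Therefore
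\begin{equation}\label{eq:ey}
\calR^*(D)\ge D\lambda_{2D}^2-2e^{-cL^2}.
\end{equation}

We now exhibit $2D$ sets $I$ with large eigenvalues. Put
\[
\ell=\log(e^2L/k^2),\qquad h=\lceil(L-k\ell+\eta k)/\eta\rceil,\qquad i_0=\lceil\eta^{-1}\log J_0\rceil .
\]
For $i\ge i_0$, the block $[e^{\eta i},e^{\eta(i+1)})$ contains at least $\eta e^{\eta i}$ integers. Choose levels $i_0\le i_1<\dots<i_k$ with sum $h$, and form $I$ by taking one integer from each of these $k$ blocks. The choices of levels correspond to nondecreasing $k$-tuples of nonnegative integers with sum $h'=h-ki_0-\binom k2\sim L/\eta$. There are at least $\binom{h'+k-1}{k-1}/k!$ of these. So the number of sets $I$ is at least
\[
\eta^ke^{\eta h}\frac{(h')^{k-1}}{k!\,(k-1)!}=\exp\big(\eta h+k\ell+o(k)\big)\ge2D .
\]
Each set satisfies $\log\prod_{j\in I}j\le\eta(h+k)\le L-k\ell+3\eta k\le L$. In particular $I\subset[J_0,D]$. Using $\delta L=k$,
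\begin{align*}
\log\prod_{j\in I}m_j^4&\ge2k\log(\rho^{2\gamma}k/L)-(4\gamma+2)(L-k\ell)-2k-O(\eta k)\\
&=-(4\gamma+2)L+(8\gamma+2)k+4\gamma k\log\big(\rho L/k^{2+\beta}\big)-O(\eta k).
\end{align*}
The third term is $O(1)$ by the choice of $k$. Substituting in \eqref{eq:ey} gives the lower bound.

\paragraph{Upper bound.}
Let $\tau_j=e^\eta A/(\sigma\kappa_j)^2$ for $j\ge2$. Choose the constant $\tau_1$ so large that $\sum_jx_j^2/\tau_j\le e^{-\eta/2}$ on $\calX$. Define $\eps$ and $\Lambda$ by
\[
\beta\log(1/\eps)=L-(2+\beta)e^{2\eta}k,\qquad\Lambda=\{\mu:\tau^\mu/|\mu|!>\eps\}.
\]

We first show that $|\Lambda|\le D/2$. Let $b=\beta(1+\delta)$, $Z=\sum_j\tau_j^b$ and $\tau_*=\max_j\tau_j^b\le C$. By \eqref{eq:weyl}, $\tau_j^\beta\sim e^{\eta\beta}\rho/j$. Hence $Z\sim e^{\eta\beta}\rho/\delta\sim e^{\eta\beta}k^{1+\beta}$ as $D\to\infty$. Taking logarithms shows that the power series $\prod_j(1-\tau_j^bu)^{-1}$ is dominated coefficientwise by $(1-\tau_*u)^{-Z/\tau_*}$. Thus $\sum_{|\mu|=m}\tau^{b\mu}\le(Z+m\tau_*)^m/m!$. Since $Z+m\tau_*\le\max(e^\eta Z,Cm)$,
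\[
\eps^b|\Lambda|\le\sum_\mu\Big(\frac{\tau^\mu}{|\mu|!}\Big)^b
\le\sum_{m\ge0}\frac{(e^\eta Z)^m+(Cm)^m}{m!^{1+\beta}}
\le\exp\big((1+\beta)(e^\eta Z)^{1/(1+\beta)}\big)+C .
\]
The last step uses $\sum_mu_m^{1+\beta}\le(\sum_mu_m)^{1+\beta}$ for $u_m\ge0$. As $b\log(1/\eps)\le\beta\log(1/\eps)+k$, we obtain
\[
\log|\Lambda|\le L-(2+\beta)e^{2\eta}k+k+(1+\beta)e^\eta k+o(k)\le L-\log2 .
\]

Next let $\calE=\{x\in\R^s:\sum_jx_j^2/\tau_j\le1\}$. For $x\in\calE$ let $T(x)=(F_\mu(x))_{\mu\notin\Lambda}$. The multinomial theorem gives
\[
|T(x)|^2=\sum_m\ \sum_{|\mu|=m,\ \mu\notin\Lambda}\frac{m!}{\mu!}\,\frac{x^{2\mu}}{\tau^\mu}\cdot\frac{\tau^\mu}{m!}
\le\sum_m\min\Big(\eps,\frac{C^m}{m!}\Big)\le C\eps\log(1/\eps).
\]
Let $\Omega$ have $D'=\lfloor D/2\rfloor$ rows and independent uniform entries $\pm1/\sqrt{D'}$. Define
\[
z(x)=e^{-|x|^2/2}\big((F_\mu(x))_{\mu\in\Lambda},\ \Omega T(x)\big)\quad\text{on }\calE,
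\]
put $z=0$ elsewhere, and let $\psi(y)=z(y^{(s)})$. For $x,y\in\calE$, the product $z(y)^Tz(x)$ has mean $K(x,y)$ and variance at most $2|T(x)|^2|T(y)|^2/D'$. So Lemma \ref{lem:ridge} applies with $\Delta=C\eps^2L^2/D$. Its parameters $\lambda$ and $M$ are finite and do not depend on $n$ or $N$, because $\sum_\mu|F_\mu(x)|$ is bounded on $\calE\subset\R^s$. For fixed $s$, the set $\calE$ contains a fixed-radius neighborhood of the truncations of $\calX$, so $\varpi\to0$ as $n\to\infty$. Let $n,N\to\infty$ and then $s,r\to\infty$. This gives $\calR^*(D)\le C\eps^2L^2/D$, that is,
\[
\log\calR^*(D)\le-(4\gamma+1)L+(8\gamma+2)e^{2\eta}k+O(\log L).
\]
\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:iso}}
Appending zero features preserves isotropy, so we may assume that $D$ is large. Choose a prime $d\in[3\sqrt D,6\sqrt D]$, so that $\binom d2\ge2D$. Let $\Gamma$ be the group of permutations $j\mapsto aj+b\pmod d$, $a\ne0$, acting on the coordinates of $\R^d$. It has fewer than $d^2$ elements and is transitive on pairs of distinct coordinates.

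\begin{lemma}\label{lem:sym}
Let $y\sim\calN(0,I_d)$, and take norms with respect to its law. Let $W$ be a random space of functions on $\R^d$, of dimension at most $D$, whose law is $\Gamma$-invariant. Let $h(y)=ay_1y_2+\sum_jh_j(y_j)$ be a polynomial. For every measurable $\calG\subset\R^d$,
\[
\E\inf_{w\in W}\norm{(h-w)1_\calG}_2^2\ge a^2/2-d\,\norm h_4^2\,\PP(y\notin\calG)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\calG'=\bigcap_{\pi\in\Gamma}\pi\calG$ and $W'=\{w1_{\calG'}:w\in W\}\cap L_2$. The infimum is at least $\dist(h,W')^2-\norm{h1_{(\calG')^c}}_2^2$. By Cauchy--Schwarz and a union bound, the subtracted term is at most $d\norm h_4^2\PP(y\notin\calG)^{1/2}$.

Let $\Pi$ project onto the span of the orthonormal functions $y_iy_j$, $i<j$. Then $\Pi h=ay_1y_2$, so $\dist(h,W')\ge|a|\dist(y_1y_2,\Pi W')$. Moreover $\sum_{i<j}\dist(y_iy_j,\Pi W')^2\ge\binom d2-D$. The law of $\Pi W'$ is $\Gamma$-invariant, so all terms of this sum have the same expectation, which is therefore at least $1/2$.
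\end{proof}

Let $U_j=(\phi_j(u_{0m}))_{m\le n}$ and $G_{ij}=\idot{U_i}{U_j}/n$. Each $G_{ij}$ has mean $1_{i=j}$ and variance at most $2^l/n$. Let $\calH$ be the event that $(G_{ij})_{i,j\le d}$ is within $1/2$ of $I_d$ in Frobenius norm. If $n\ge2^{l+4}d^2$, then $\PP(\calH)\ge3/4$.

The first two cases below use a two-point bound. Let $\Phi$ be uniform on $\pm te_j$, and let the target be \eqref{eq:odd} with $y=c_0j^{-\gamma}e_j$. Its two values are $\pm\theta$ with $\theta\asymp tj^{-\gamma}$. If the two laws of $\tx_0$ are within $1/2$ in total variation, any prediction from $\tx_0$ has mean squared error at least $\theta^2/2$.

\paragraph{Case 1: $n<2^{l+4}d^2$.}
Take $j=1$ and $t=c/\sqrt n$. The two laws of $P_0$ have Kullback--Leibler divergence $2n\sigma^2t^2/\varsigma^2\le1/2$. By Pinsker's inequality the two-point bound applies, and the risk is at least $c/n\ge c/D$.

\paragraph{Case 2: $n\ge2^{l+4}d^2$ and $s<d$.}
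Take $j=d$ and $t=t_d$. Given the points $u_{0m}$, the vector $\tx_0$ depends only on the projection of the observed values onto the span of $U_1,\dots,U_s$. On $\calH$, the projection of $U_d$ has squared length at most $2n\sum_{i\le s}G_{id}^2$, a quantity whose mean is at most $2^{l+1}d$. So the total variation distance is at most $1/4+Ct_d\sqrt d\le1/2$. The risk is at least $cd^{-4\gamma-1}\ge cD^{-(2\gamma+1)}$.

\paragraph{Case 3: $n\ge2^{l+4}d^2$ and $d\le s\le n$.}
Let $\xi\sim\calN(0,I_d)$ and $\calG=\{\xi:t_d\xi\in\calX\}$. Let $\Phi$ be the law of $t_d\xi$ given $\calG$. For a small constant $a_0\le1$ take the target
\[
f(x)=\frac14\sum_{b_1,b_2=\pm1}b_1b_2\,K\big(x,a_0(b_1e_1+b_2e_2)\big)=e^{-a_0^2-|x|^2/2}\sinh(a_0x_1)\sinh(a_0x_2).
\]
Since $1\le\sinh(u)/u\le e^{u^2/6}$, we have $|f(x)-a_0^2e^{-a_0^2}x_1x_2|\le|x_1x_2||x|^2$. At $x=t_d\xi$ this error has $L_2$ norm $O(t_d^4d)=o(t_d^2)$. It therefore suffices to prove
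\begin{equation}\label{eq:goal}
\E\big[(\xi_1\xi_2-\hat\psi^Tz(\tx_0))^21_\calG(\xi)\big]\ge c
\end{equation}
whenever $(\hat\psi,z)$ is independent of the query $x_0=t_d\xi$ and its observation. Indeed, the triangle inequality then bounds the risk below by $ct_d^4\asymp D^{-(2\gamma+1)}$.

Let $G=(G_{ij})_{i\le s,\,j\le d}$ and $\Sigma=G^TG$. Then $\tx_0=t_dG\xi+\epsilon'$, where $G$ and the noise term $\epsilon'$ are independent of $\xi$. We have $\E\Sigma_{jj}\le1+2^ls/n\le C$. So with probability at least $1/2$, the event $\calH$ holds and $\Sigma_{11}+\Sigma_{22}\le C$. Condition on such a $G$ and on $\epsilon'$. On $\calH$ we have $\Sigma\succeq I/4$. For any orthogonal matrix $O$ we may thus write
\[
\xi=\tfrac12\Sigma^{-1/2}Oy+\xi',\qquad y\sim\calN(0,I),\quad\xi'\sim\calN(0,I-\Sigma^{-1}/4)\ \text{ independent}.
\]
Then $\xi_j=\idot{v_j}y+\xi_j'$ with $v_j=\frac12O^T\Sigma^{-1/2}e_j$, and $|v_j|^2\ge1/(4\Sigma_{jj})\ge c$ for $j=1,2$. Choose $O$ so that, for some angle $\vartheta$,
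\[
v_1=|v_1|(\cos\vartheta,\sin\vartheta,0,\dots,0),\qquad v_2=|v_2|(\sin\vartheta,\cos\vartheta,0,\dots,0).
\]
This is possible because $\sin2\vartheta$ takes every value in $[-1,1]$. Given $\xi'$, the product $\xi_1\xi_2$ now has the form of $h$ in Lemma \ref{lem:sym}, with $a=|v_1||v_2|\ge c$.

Also $\tx_0=\frac12t_dJy+x'$, where $x'$ is fixed and $J=G\Sigma^{-1/2}O$ has orthonormal columns. Replacing $y$ by $\pi y$ amounts to applying to $\tx_0$ the isometry
\[
x\mapsto x'+(J\pi J^T+I-JJ^T)(x-x').
\]
By isotropy, the span of the features, as functions of $y$, has a $\Gamma$-invariant law. Apply Lemma \ref{lem:sym} to the set $\{y:\xi\in\calG\}$. Average over $\xi'$, using Cauchy--Schwarz and $\E\xi_1^4\xi_2^4=9$. The conditional expectation in \eqref{eq:goal} is then at least $c-3d\,\PP(\calG^c)^{1/2}$. The subtracted term tends to zero by \eqref{eq:good}, which proves \eqref{eq:goal}. \hfill$\square$

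\begin{remark}\label{rem:nys}
Suppose the estimator sees the exact truncations $x_i^{(s)}$. Suppose also that it builds the span of its features from the training inputs by a rule that commutes, in law, with permutations of the $s$ coordinates. Nystr\"om, kernel PCA with ties broken at random, and leverage score sampling do so for radial kernels. The bound $cD^{-(2\gamma+1)}$ still holds. If $s<d$, the two inputs of Case 2 are indistinguishable. If $s\ge d$, replace $\calG$ by $\bigcap_{\pi\in\Gamma}\pi\calG$ in Case 3. Then $\Phi$ is $\Gamma$-invariant, hence so is the law of the span, and Lemma \ref{lem:sym} applies with $y=\xi$.
\end{remark}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{lemma}\label{lem:cub}
Fix $a,R,\eta>0$. For every $y\in\R^s$ there is a vector $\psi(y)$, depending on the draw of \eqref{eq:rks}, such that $\E|\psi(y)|^2\le C$ and
\[
\E\big(K(x,y)-\psi(y)^Tz_{\rm rks}(x)\big)^2\le CD^{-(2a+1)+\eta}\quad\text{for all }x\in\R^s\text{ with }|x|_a\le R .
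\]
The constant depends only on $a,R,\eta$.
\end{lemma}
\begin{proof}
We may assume that $D$ is large. Write $w=(\omega,b)$ and $\zeta_x(w)=\sqrt2\cos(\omega^Tx+b)$, and take inner products with respect to the law of $w$. Then $K(x,y)=\idot{\zeta_x}{\zeta_y}$. Let $h_\mu$ be the orthonormal Hermite polynomials on $\R^s$. The functions $H_\mu(w)=h_\mu(\omega)\sqrt2\cos(b+\pi|\mu|/2)$ are orthonormal, and the Hermite generating function gives
\[
\zeta_x=e^{-|x|^2/2}\sum_\mu F_\mu(x)H_\mu .
\]
A polynomial of degree at most $m$ in Gaussian variables has $L_4$ norm at most $3^{m/2}$ times its $L_2$ norm \cite[Chapter 5]{janson}. Applying this for each $b$ gives
\begin{equation}\label{eq:hyper}
\norm g_4^2\le2\cdot3^m\norm g_2^2\qquad\text{for }g\in{\rm span}\{H_\mu:|\mu|\le m\}.
\end{equation}

Put $\eta'=\min(1/4,\eta/(6a))$, $T=D^{1-3\eta'}$ and $k=\lfloor\eta'\log_9D\rfloor$. Let $\Lambda=\{\mu:\wt\mu\le T,\ |\mu|\le k\}$. By \eqref{eq:count}, $9^k|\Lambda|\le CD^{1-\eta'}$. Let $\Pi$ project onto the span of $\{H_\mu\}_{\mu\in\Lambda}$, and let $g_x=\zeta_x-\Pi\zeta_x$. By \eqref{eq:tail} and \eqref{eq:hyper},
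\[
\norm{g_x}_4\le\sqrt2\,T^{-a}\sum_{m\le k}\frac{(\sqrt3R)^m}{\sqrt{m!}}+\sqrt2\sum_{m>k}\frac{(\sqrt3R)^m}{\sqrt{m!}}\le CT^{-a},
\]
since the last sum decays faster than any power of $D$.

Take $B=\lceil(2a+1)/\eta'\rceil$ disjoint batches of $M=\lfloor D/B\rfloor$ features. Starting from $u_0=\zeta_y$, define for $0\le t<B$
\[
\Delta_t(g)=\idot{u_t}g-\frac1M\sum_{i\in\text{batch }t}u_t(w_i)g(w_i),\qquad
u_{t+1}=\sum_{\mu\in\Lambda}\Delta_t(H_\mu)H_\mu .
\]
Batch $t$ is independent of $u_t$, so $\E\Delta_t(g)^2\le M^{-1}\norm g_4^2\,\E\norm{u_t}_4^2$ for fixed $g$. Two uses of \eqref{eq:hyper} yield
\[
\E\norm{u_{t+1}}_4^2\le4\cdot9^k|\Lambda|M^{-1}\,\E\norm{u_t}_4^2\le CD^{-\eta'}\,\E\norm{u_t}_4^2 .
\]
As $\norm{u_0}_4^2\le2$, it follows that $\E\norm{u_t}_4^2\le CD^{-t\eta'}$ for $t\le B$.

Set $\psi_i=\sqrt D\,u_t(w_i)/M$ for $i$ in batch $t$, and $\psi_i=0$ for unused features. Then $\E|\psi|^2=(D/M)\sum_{t<B}\E\norm{u_t}_2^2\le C$. Also
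\[
\psi^Tz_{\rm rks}(x)=\sum_{t<B}\big(\idot{u_t}{\zeta_x}-\Delta_t(\zeta_x)\big),\qquad
\Delta_t(\zeta_x)=\idot{u_{t+1}}{\zeta_x}+\Delta_t(g_x).
\]
The sum telescopes, and so
\[
K(x,y)-\psi^Tz_{\rm rks}(x)=\idot{u_B}{\zeta_x}+\sum_{t<B}\Delta_t(g_x).
\]
Its second moment is at most $C(D^{-B\eta'}+T^{-2a}/D)\le CD^{-(2a+1)+\eta}$.
\end{proof}

Given $p_0$, each coordinate of $\tx_0-x_0^{(s)}$ is an average of $n$ independent centered variables with bounded sub-Gaussian norm. With probability at least $1-1/n$, all $s$ coordinates are at most $C\sqrt{\log(n)/n}$ in size. In that case $|\tx_0-x_0^{(s)}|_\gamma^2\le Cs^{2\gamma+1}\log(n)/n\le C$. So $\varpi\le1/n$ for $\calE=\{x\in\R^s:|x|_\gamma\le R\}$ with a large constant $R$. Both bases satisfy $|z|^2\le2$.

For \eqref{eq:rks}, combine Lemma \ref{lem:ridge} with Lemma \ref{lem:cub} at $a=\gamma$. For \eqref{eq:smooth}, use the identity
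\[
K(x,y)=e^{(|S^{-1}y|^2-|y|^2)/2}\;e^{-(|x|^2-|Sx|^2)/2}\;K(Sx,S^{-1}y).
\]
The first factor is bounded when $y$ is a truncated element of $\calX$, and we absorb it into $\psi$. The second is the envelope in \eqref{eq:smooth}, and is at most one. Since $|Sx|_{2\gamma}=2^\gamma|x|_\gamma$, Lemma \ref{lem:cub} applies to the third factor with $a=2\gamma$. Lemma \ref{lem:ridge} again finishes the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:rank}}
\paragraph{Upper bound.}
We use the matrix deviation inequality \cite[Theorem 9.1.1]{ver}: if $\Omega$ has $M$ rows and independent $\calN(0,1/M)$ entries, $g$ is a standard Gaussian vector and $\calT$ is a bounded set, then
\begin{equation}\label{eq:dev}
\E\sup_{v\in\calT}\big||\Omega v|-|v|\big|\le CM^{-1/2}\,\E\sup_{v\in\calT}|\idot gv| .
\end{equation}
Let $J$ be a power of two and $\eta=\min(1/2,1/(16\gamma))$. We approximate $\sum_\mu F_\mu(x)F_\mu(y)$ on $\calX$ to accuracy $CJ^{-2\gamma}$ with $CJ$ features. Multiplying the features by $e^{-|x|^2/2}$ then gives the claim.

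Discard all $\mu$ with $\wt\mu>2J$. By \eqref{eq:tail} and Cauchy--Schwarz, this costs $CJ^{-2\gamma}$. Keep $\mu=0$. Finitely many multi-indices remain. For $0\le u\le\log_2J$, let group $u$ contain those whose largest active coordinate lies in $(J2^{-u-1},J2^{-u}]$.

In group $u$, keep $F_\mu$ as a feature if $\wt\mu\le J2^{-\eta u}$. Removing one copy of the largest coordinate from such a $\mu$ leaves a multi-index $\mu'$ with $\wt{\mu'}\le2^{(1-\eta)u}$. By \eqref{eq:count}, we keep at most $CJ2^{-u}2^{(1-\eta^2)u}=CJ2^{-\eta^2u}$ features.

Let $F^u(x)$ be the vector of the other $F_\mu(x)$ in group $u$, and let $\delta_u=(J2^{-\eta u})^{-\gamma}$. Its entries are $\wt\mu^{-\gamma}F_\mu(\bar x)$ with $\wt\mu^{-\gamma}\le\delta_u$, and they depend only on the first $J2^{-u}$ coordinates of $\bar x=((2j)^\gamma x_j)_j$. The full map $F=(F_\mu)_\mu$ is Lipschitz on a ball of any radius $R$, because
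\[
|F(\bar x)-F(\bar y)|^2=\sum_{m\ge1}\frac{|\bar x^{\otimes m}-\bar y^{\otimes m}|^2}{m!}\le|\bar x-\bar y|^2\sum_{m\ge1}\frac{m^2R^{2m-2}}{m!}.
\]
Hence $\calT_u=F^u(\calX)$ contains $0$ and lies in a $C\delta_u$-Lipschitz image of a ball of constant radius and dimension $J2^{-u}$. Its elements have norm at most $C\delta_u$. By the Sudakov--Fernique comparison, $\E\sup_{v\in\calT_u}|\idot gv|\le C\delta_u\sqrt{J2^{-u}}$.

Apply \eqref{eq:dev} to $(\calT_u+\calT_u)\cup(\calT_u-\calT_u)$ with $M_u=\lceil J2^{-u/2}\rceil$ rows. Some matrix $\Omega_u$ preserves all norms on this set up to an additive $C\delta_u2^{-u/4}$. By polarization it preserves inner products on $\calT_u$ up to
\[
C\delta_u^22^{-u/4}=CJ^{-2\gamma}2^{(2\gamma\eta-1/4)u}\le CJ^{-2\gamma}2^{-u/8}.
\]
Add $\Omega_uF^u(x)$ to the features. Both the errors and the feature counts sum geometrically over $u$.

\paragraph{Lower bound.}
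Let $d$ be large. By \eqref{eq:good}, at least half of the vectors $\xi\in\{\pm1\}^d$ have $t_d\xi\in\calX$; call them good. By Hoeffding's inequality, for each $\xi$ at most a fraction $e^{-d/8}$ of all sign vectors $\xi'$ have $\idot\xi{\xi'}\ge d/2$. A greedy choice thus gives a set $\Xi$ of at least $e^{d/8}/2$ good vectors with pairwise inner products below $d/2$.

Consider the matrix on $\Xi\times\Xi$ with entries
\[
f_{t_d\xi}(t_d\xi')=e^{-t_d^2d}\sinh\big(t_d^2\idot\xi{\xi'}\big).
\]
Its diagonal entries equal some $\theta\asymp d^{-2\gamma}$, and the others lie in $[-\theta,\theta/2]$. Suppose $\eps\le\theta/8$. By \eqref{eq:odd}, the rows are within $\theta/8$, in the maximum norm, of vectors in a space of dimension at most $D(\eps)$. These vectors have norm at most $9\theta/8$ and mutual distances at least $\theta/4$. Comparing volumes gives $|\Xi|\le10^{D(\eps)}$, so $D(\eps)\ge cd$. Take $d\asymp\eps^{-1/(2\gamma)}$. \hfill$\square$

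\subsection*{Proof of Proposition \ref{prop:bits}}
Take $d=\lceil Cb\rceil$, with $C$ so large that $2^{b+2}e^{-d/8}\le1$ and at least half of the sign vectors are good. Let $\Phi$ be uniform on the points $c_0d^{-\gamma}e_j$, $j\le d$. Draw the target $f_{t_d\xi}$ with $\xi$ uniform among the good vectors. Its value at the $j$th point is $\theta\xi_j$, where $\theta\asymp d^{-2\gamma-1/2}$.

Condition on the list, which is independent of $\xi$. For each rule of finite risk, record the signs of its mean predictions at the $d$ points. By Hoeffding's inequality, at most a fraction $2\cdot2^be^{-d/8}\le1/2$ of the good vectors are within Hamming distance $d/4$ of a recorded vector. For every other $\xi$, Jensen's inequality shows that each rule has mean squared error at least $\theta^2/4$. The risk is therefore at least $\theta^2/8\ge cb^{-(4\gamma+1)}$. \hfill$\square$

\end{document}
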